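# A Classification of the Models in which Infinitely Many Pieces of Distribution Evidence Determine the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

When finitely many finite-valued variables are observed, each through its own channel, their posterior marginals determine the whole posterior. We ask whether this remains true, almost surely and for a known prior and known channels, when infinitely many variables are observed. It does not. We construct a model with binary symmetric channels in which the observations reveal a fair bit exactly, while the family of posterior marginals of all observed variables is independent of that bit. We then give two classifications. Fix a locally finite tree and, for each edge, a bound of at least two on the number of values of its separator. The marginals determine the posterior in every junction tree model obeying these bounds if and only if the tree has countably many ends and the bounds tend to infinity along no ray. On a countably infinite group, they determine the posterior for every stationary prior and every channel common to all sites if and only if the group is amenable. The positive statements need no positivity or mixing assumption.

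## 1 Introduction

A reasoning problem is well posed only if its input determines its target output. [Matsushima 2005] formulated reasoning from distribution evidence so that this can be checked. Each of certain variables $X_j$ produces an observation $E_j$, called implicit evidence, and the target output is the posterior given all the observations. In Type 2 reasoning the input consists of the prior and the likelihoods. In Type 1 reasoning the likelihoods are replaced by the posterior marginals of the $X_j$. That paper shows that nothing is lost by the replacement: the posterior is the distribution with these marginals that is closest to the prior in Kullback–Leibler (K-L) information. It can be computed by iterative scaling on a junction tree.

Conversions between the two kinds of evidence, and algorithms for them, have been studied further [Valtorta *et al.* 2002] [Chan and Darwiche 2005] [Pan *et al.* 2006] [Ben Mrad *et al.* 2015] [Haasler *et al.* 2021]. This work concerns finitely many pieces of evidence. Hidden Markov chains, trellis codes and random fields, however, are naturally infinite. For them the posterior and its marginals still make sense, but the K-L information from the prior is usually infinite, and the finite argument no longer applies.

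We therefore ask: **with infinitely many pieces of evidence, do the posterior marginals still determine the posterior?** In the language of coding, does an exact symbol-by-symbol posterior decoder lose information? We know of no earlier treatment of this question.

Our first result is that information can be lost. The loss occurs with identical binary symmetric channels, and it already affects the joint posterior of two observed variables (Theorem 1).

The second result identifies the junction trees on which loss is possible (Theorem 2). For bounded separators, it is possible exactly when the tree has uncountably many ends. Thus no finite-state hidden Markov chain loses anything, while some model on the binary tree does.

The third result concerns stationary priors, with no Markov property assumed (Theorem 3). Nothing is lost on $\mathbb Z^d$ or on any other amenable group. On every countable non-amenable group, some stationary model loses information.

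## 2 Formalization of Type 1 reasoning with infinitely many pieces of evidence

Let $I$ be a countable set, and let $X=(X_i)_{i\in I}$ be a family of finite-valued random variables. Its law is the prior. Let $I_C\subset I$, and let $E=(E_j)_{j\in I_C}$ be the implicit evidence. Each $E_j$ takes values in a standard Borel space, such as a finite set or the real line.

**Assumption 1** *Given $X$, the $E_j$ are independent, and the law of $E_j$ is $W_j(\cdot\mid X_j)$ for a channel $W_j$.*

This is the assumption of [Matsushima 2005], stated for a countable family. It is in force throughout. Zero probabilities are allowed in the prior and in the channels.

**Definition 1** *The Type 1 evidence is the family*
$$M=(M_j)_{j\in I_C},\qquad M_j=P(X_j\in\cdot\mid E).$$
*It is **sufficient** if $P(X\in\cdot\mid M)=P(X\in\cdot\mid E)$ almost surely.*

Sufficiency says that some measurable rule, which may depend on the prior and the channels, recovers the posterior from $M$. When it fails, no procedure can carry out Type 1 reasoning correctly.

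**Remark 1** Condition on all evidence outside a finite set and apply the finite theorem. This shows that $M$, together with that outside evidence, determines the posterior. It is tempting to remove the outside evidence by letting the finite set grow. That step exchanges an intersection and a supremum of $\sigma$-fields, which is invalid in general [von Weizsäcker 1983]. Theorem 1 shows that it can fail here.

## 3 Basic properties of Type 1 evidence

### 3.1 Relationship between the posterior and a resampled copy

We write $H$ for entropy and $D(\cdot\|\cdot)$ for K-L information. Draw $X'$ from $P(X\in\cdot\mid M)$, independently of $(X,E)$ given $M$. Then
$$X'\sim X,\qquad P(X'\in\cdot\mid E)=P(X\in\cdot\mid M).\tag{1}$$
Hence $M$ is sufficient if and only if $(X',E)\sim(X,E)$. Since $P(X_j\in\cdot\mid M)=M_j$, we always have
$$(X'_j,E)\sim(X_j,E)\qquad(j\in I_C).\tag{2}$$

Let $U$ be a function of finitely many $X_i$, and let $U'$ be the same function of $X'$. Let $F$ be a subfamily of $E$, possibly infinite. Write $P(u\mid F)$ for $P(U=u\mid F)$, and define
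$$\Delta(U;F)=D\big(\mathrm{Law}(U',F)\,\|\,\mathrm{Law}(U,F)\big),\qquad
\Phi(U;F)=\mathbb E\log\frac{P(U\mid F)}{P(U'\mid F)}.$$
In the denominator, the same function $P(\cdot\mid F)$ is evaluated at $U'$. Thus $\Phi$ is the change in logarithmic loss when the predictor of $U$ is scored against $U'$. It lies in $(-\infty,\infty]$, because $\log P(U\mid F)$ is integrable and $-\log P(U'\mid F)\ge0$. Splitting the cross entropy gives
$$\Phi(U;F)=\Delta(U;F)+H(U'\mid F)-H(U\mid F).\tag{3}$$
By (1), $H(U'\mid F)\ge H(U'\mid E)=H(U\mid M)\ge H(U\mid E)$. Therefore
$$\Delta(U;F)\le\Phi(U;F)+H(U\mid F)-H(U\mid E).\tag{4}$$
By (2),
$$\Phi(X_j;E_j)=0\qquad(j\in I_C).\tag{5}$$

The next lemma shows that $\Phi$ is additive over independent sources of evidence.

**Lemma 1** *Let $Y_1,\dots,Y_k$ be functions of $U$, and let $F=(F_1,\dots,F_k)$. Suppose that the $F_c$ are independent given $U$, and that the conditional law of $F_c$ depends only on $Y_c$. Then*
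$$\Phi(U;F)=\sum_{c=1}^k\Phi(Y_c;F_c).$$

**Proof:** Given $Y_c=y$, the law of $F_c$ has density $P(y\mid F_c)/P(y)$ with respect to its unconditional law. By Bayes' formula, almost surely and for every $u$ of positive probability,
$$P(u\mid F)=C(F)\,P(u)\prod_c\frac{P(y_c\mid F_c)}{P(y_c)},\qquad 0<C(F)<\infty,$$
where $y_c$ is the value of $Y_c$ at $u$. Take the logarithm at $u=U$ and subtract the logarithm at $u=U'$. The factor $C(F)$ cancels. The terms involving $P(u)$ and $P(y_c)$ have expectation zero, since $U'\sim U$. The remaining terms have integrable negative parts, so their expectations can be added. ∎

**Lemma 2** *If $Y$ is a function of $U$ and $H(U\mid Y,F)=H(U\mid Y,E)$, then $\Phi(Y;F)\le\Phi(U;F)$.*

**Proof:** Write $P(u\mid F)=P(y\mid F)\,r(u)$, where $y$ is the value of $Y$ at $u$. On each fibre of $Y$, $r$ is a probability vector depending on $F$, chosen arbitrarily when $P(y\mid F)=0$. Then
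$$\Phi(U;F)=\Phi(Y;F)+\mathbb E[-\log r(U')]-H(U\mid Y,F).$$
Gibbs' inequality and (1) give
$$\mathbb E[-\log r(U')]\ge H(U'\mid Y',E)=H(U\mid Y,M)\ge H(U\mid Y,E).$$
The claim follows from the hypothesis. ∎

**Remark 2** If $I$ is finite, Lemma 1 and (5) give $\Phi(X;E)=0$. Then (4) gives $\Delta(X;E)=0$, which recovers sufficiency in the finite case.

### 3.2 A model in which Type 1 evidence is not sufficient

In this subsection all variables take the values $\pm1$. Fix $0<\mu<1$. Every observation passes through the binary symmetric channel that is correct with probability $(1+\mu)/2$. Put
$$\alpha=\frac{1+\mu^2}{2},\qquad \kappa=\frac{2\mu}{1+\mu^2},\qquad w=\frac{\alpha}{1+\alpha}.$$

A **cell** with input $\theta$ consists of four bits $u,s,a,b$. The bits $u$ and $s$ are independent of each other and of $\theta$, with $P(u=1)=w$ and $s$ fair. Given $\theta,u,s$, the pair $(a,b)$ is drawn as follows.

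- If $u=1$, then $a$ is fair and $b=\theta a$.
- If $u=-1$, then $a$ and $b$ are independent, with means $\mu s$ and $-\theta\mu s$.

Only $a$ and $b$ are observed, as $E_a$ and $E_b$. Define
$$m=\mathbb E\big[(a,b)\mid\theta,u,s,E_a,E_b\big].$$

**Lemma 3** *The conditional law $\nu$ of $m$ given $\theta$ does not depend on $\theta$. On the other hand,*
$$\mathbb E[ab\mid\theta]=\gamma\theta,\qquad \mathbb E[E_aE_b\mid\theta]=\mu^2\gamma\theta,\qquad \gamma=\frac{1-\mu^2}{3+\mu^2}>0.$$

**Proof:** Two independent observations of a fair bit agree with probability $\alpha$. If they agree, the posterior mean is $\kappa$ times their common value. Otherwise it is $0$.

When $u=1$, the values $E_a$ and $\theta E_b$ are two such observations of $a$. When $u=-1$, the prior mean $\mu s$ acts as a first observation of $a$ with value $s$. So the first coordinate of $m$ is $\kappa s$ with probability $\alpha$, and is $0$ otherwise. Independently given $s$, the second is $-\theta\kappa s$ with probability $\alpha$, and is $0$ otherwise. The probability of each individual point is therefore as follows.

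| Value of $m$ | Given $u=1$ | Given $u=-1$ |
|---|---|---|
| $\pm(\kappa,\theta\kappa)$ | $\alpha/2$ | $0$ |
| $\pm(\kappa,-\theta\kappa)$ | $0$ | $\alpha^2/2$ |
| $(\pm\kappa,0),\ (0,\pm\kappa)$ | $0$ | $\alpha(1-\alpha)/2$ |
| $(0,0)$ | $1-\alpha$ | $(1-\alpha)^2$ |

Changing the sign of $\theta$ exchanges the first two rows. They have equal total weight, because $w\alpha=(1-w)\alpha^2$. This proves the first assertion. For the second,
$$\mathbb E[ab\mid\theta]=\theta\big(w-(1-w)\mu^2\big)=\gamma\theta,$$
and each channel multiplies this correlation by $\mu$. ∎

The observations of a cell thus carry information about $\theta$. The vector $m$ carries none, provided that $u$ and $s$ are not disclosed with it. We now let further cells supply $u$ and $s$.

**Theorem 1** *For every $0<\mu<1$, there is a model with countably many binary variables and the above channel in which the following hold.*

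1. *A fair bit $\theta_0$ is almost surely a function of $E$, but is independent of $M$.*
2. *The joint posterior of two of the observed variables is not a function of $M$.*

*The prior gives positive probability to every configuration of finitely many observed variables.*

**Proof:** Start with a fair bit $\theta_0$. Call $\theta_0$, and the bits $u,s$ of every cell, **control bits**. Recursively, make each control bit the input of infinitely many new cells, each using fresh randomness. The variables of the model are the control bits and the pairs $(a,b)$.

Consider the cells with a given input $\theta$. By Lemma 3 and the law of large numbers, the average of $E_aE_b$ over these cells converges to $\mu^2\gamma\theta$. Hence $E$ determines all control bits almost surely.

Given all control bits, the quadruples $(a,b,E_a,E_b)$ of different cells are independent. The law of each depends only on the values $\theta,u,s$ of its own cell. Consequently the posterior means of $a$ and $b$ given $E$ form exactly the vector $m$ of their cell. So $M$ can be identified with the family of these vectors.

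Enumerate the cells so that each comes after the cell that produced its input. Condition on $\theta_0$ and on all variables and observations of the first $k-1$ cells. This fixes the input of the $k$th cell, and Lemma 3 shows that its vector $m$ has conditional law $\nu$. Thus the vectors $m$ are independent with law $\nu$, and are jointly independent of $\theta_0$. This proves 1.

For 2, take a cell with input $\theta_0$. If $\mathbb E[ab\mid E]$ were a function of $M$, we would obtain the contradiction
$$\gamma=\mathbb E[\theta_0ab]=\mathbb E\big[\theta_0\,\mathbb E[ab\mid E]\big]=0.$$

Finally, any finitely many cells all have $u=-1$ with positive probability. On this event, every configuration of their pairs is possible. ∎

## 4 Classification of the models

### 4.1 Probability model of infinite junction trees

Let $T$ be a finite or infinite tree in which every node has finite degree, and choose a root. A **ray** is an infinite path directed away from the root. An **end** is a ray that starts at the root.

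A junction tree on $T$ assigns a finite, possibly empty, clique $N_v\subset I$ to each node $v$. For every $i\in I$, the nodes whose cliques contain $i$ must form a nonempty connected set. The **separator** of an edge is the vector of variables common to its two cliques. The prior is **Markov** if, for each edge, the variables on its two sides are conditionally independent given its separator. On a finite tree this is the usual factorization into clique marginals divided by separator marginals.

**Definition 2** *A **frame** is a tree $T$ as above together with an integer $d_e\ge2$ for each edge $e$. A **model on the frame** consists of a junction tree on $T$ whose separator at $e$ takes at most $d_e$ values, a Markov prior, and evidence satisfying Assumption 1.*

### 4.2 The classification for junction trees

**Theorem 2** *Type 1 evidence is sufficient in every model on a frame if and only if both of the following hold.*

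*(a) $T$ has at most countably many ends.*

*(b) Along every ray, $\liminf d_e<\infty$.*

*If either condition fails, the model of Theorem 1 can be placed on the frame.*

**Proof:** The "if" part is proved in the Appendix. Here we prove the last assertion.

*Suppose that (a) fails.* Call a node large if uncountably many ends pass through it. The root is large, and every large node has a large child. Every large node also has a descendant, possibly itself, with two large children. Otherwise its large descendants would form a single ray, and every other end through it would pass through one of countably many nodes that are not large. Hence $T$ contains a subdivision of the infinite binary tree, directed away from the root.

Make each branch node of this subdivision either a relay for a control bit or a cell. The top branch node is a relay for $\theta_0$.

- A relay for $\theta$ sends $\theta$ down both branches. The next branch node on one side is a cell with input $\theta$. The next one on the other side is again a relay for $\theta$.
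- A cell sends $u$ down one branch and $s$ down the other. The next branch nodes are relays for these two bits.

The clique of a cell is $\{\theta,u,s,a,b\}$. Every other node of the subdivision holds the single bit passing through it, and the remaining cliques are empty. Each separator contains at most one bit. Everything below an edge is generated from that bit and fresh randomness, so the prior is Markov.

*Suppose that (b) fails,* so that $d_e\to\infty$ along a ray. Enumerate the cells as in Theorem 1, and place them in this order at distinct nodes of the ray. Put the $k$th cell so far down that all later edges of the ray have $d_e\ge2^{2k+1}$. Introduce $\theta_0$ at the first cell, and pass all control bits created so far down the ray. Between cells $k$ and $k+1$ there are $2k+1$ such bits. The separator bounds and the Markov property therefore hold. ∎

**Example 1** Type 1 evidence is sufficient for every one-sided or two-sided hidden Markov chain with a bounded number of states. The chain may be inhomogeneous, reducible or periodic. If the number of states is allowed to tend to infinity, however slowly, sufficiency can fail.

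**Example 2** For bounded separators, growth is not the deciding property. Attach a complete binary tree of depth $n$ to the $n$th node of a ray. The resulting tree grows exponentially but has one end, so sufficiency always holds on it. In contrast, it can fail on every subdivision of the infinite binary tree, however long the subdivided edges are.

### 4.3 The classification for stationary priors

Let $\Gamma$ be a countably infinite group. A **stationary model** has $I=I_C=\Gamma$, a common finite alphabet, a prior invariant under left translations, and the same channel at every site.

For finite sets $\Lambda,K\subset\Gamma$, put $\Lambda^K=\{g\in\Lambda:gK\subset\Lambda\}$. The group is **amenable** if there are nonempty finite sets $\Lambda_n$ such that $|\Lambda_n^K|/|\Lambda_n|\to1$ for every finite $K$. For $\mathbb Z^d$ one can take cubes.

We use one result from measured group theory. It extends a theorem of [Gaboriau and Lyons 2009].

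> **[Bowen 2019].** If $\Gamma$ is countable and non-amenable, then $\{0,1\}^\Gamma$ with the uniform product measure carries an essentially free, measure-preserving action of the free group of rank two, almost every orbit of which lies in an orbit of the shift action of $\Gamma$.

**Theorem 3** *Type 1 evidence is sufficient in every stationary model on $\Gamma$ if and only if $\Gamma$ is amenable.*

**Proof:**

*1) The case where $\Gamma$ is amenable*

The pair $(X',E)$ is stationary, because its construction commutes with translations. Write $\delta(\Lambda)=\Delta(X_\Lambda;E_\Lambda)$. Lemma 1 and (5) give $\Phi(X_\Lambda;E_\Lambda)=0$. By (4),
$$\delta(\Lambda)\le H(X_\Lambda\mid E_\Lambda)-H(X_\Lambda\mid E).\tag{6}$$

We estimate the right side with the random ordering of [Kieffer 1975]. Let $\xi=(\xi_g)$ be independent uniform variables on $[0,1]$, independent of $(X,E)$. Let $1$ denote the identity of $\Gamma$, and put
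$$h_K=H\big(X_1\mid (X_g:g\in K,\ \xi_g<\xi_1),\,E_K,\,\xi\big).$$
By martingale convergence, $h_K\downarrow h_\Gamma$ as $K\uparrow\Gamma$. Expand both entropies in (6) by the chain rule, in the order given by $\xi$. By stationarity, every term of $H(X_\Lambda\mid E)$ is at least $h_\Gamma$. In $H(X_\Lambda\mid E_\Lambda)$, the term of each $g\in\Lambda^K$ is at most $h_K$. If the alphabet has $q$ letters, it follows that
$$\delta(\Lambda)\le|\Lambda|(h_K-h_\Gamma)+|\Lambda\setminus\Lambda^K|\log q.$$
Hence $\delta(\Lambda_n)=o(|\Lambda_n|)$.

Next, since $X'\sim X$,
$$\delta(\Lambda)=\mathbb E\,D\Big(\mathrm{Law}(E_\Lambda\mid X'_\Lambda)\,\Big\|\,\prod_{g\in\Lambda}W(\cdot\mid X'_g)\Big).$$
K-L information relative to a product measure is superadditive over disjoint sets of coordinates. Together with convexity, this gives $\delta(\Lambda)\ge\sum_i\delta(K_i)$ for disjoint subsets $K_i\subset\Lambda$.

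Fix a nonempty finite set $K$. A maximal disjoint family of translates $gK$ with $g\in\Lambda_n^K$ has at least $|\Lambda_n^K|/|K|^2$ members. Therefore
$$\delta(K)\le |K|^2\,\frac{\delta(\Lambda_n)}{|\Lambda_n^K|}\longrightarrow0.$$
Thus $(X'_K,E_K)\sim(X_K,E_K)$ for every finite $K$. So $(X',E)\sim(X,E)$, and $M$ is sufficient.

*2) The case where $\Gamma$ is not amenable*

The free group of rank two contains a free group $G$ with six generators $\sigma,\tau_1,\dots,\tau_5$. Restrict Bowen's action, denoted by $*$, to $G$. Let $\omega\in\{0,1\}^\Gamma$ be uniform. The shift action is essentially free. So for almost every $\omega$, the rule
$$(t\cdot g)^{-1}\omega=t*(g^{-1}\omega)\qquad(t\in G,\ g\in\Gamma)$$
defines a free action of $G$ on the set $\Gamma$. It depends measurably on $\omega$ and equivariantly under left translations.

Call the orbits of $\sigma$ **lines**. For each $g$ and $i$, draw a **link** of type $i$ from the line of $g$ to the line of $\tau_i\cdot g$. Within each $G$-orbit, the lines and links form a tree, obtained by contracting the $\sigma$-edges of the Cayley tree. Each line has infinitely many outgoing links of each type.

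Take $\mu=1/\sqrt5$, so that $w=3/8$. Choose a map $f:\{\pm1\}^4\to\{\pm1\}^2$ that sends the uniform law to the law of $(u,s)$. Given $\omega$, give the lines independent uniform labels in $\{\pm1\}^5$. On a link of type $i$ from label $\lambda$ to label $\lambda'$, put a cell with
$$\theta=\lambda_i,\qquad (u,s)=f\big((\lambda_k\lambda'_k)_{k\ne i}\big).$$
Given $\omega$ and all labels, draw the pairs $(a,b)$ independently. Conditionally on the label at either one end of the link, $(u,s)$ has the prescribed law and is independent of $\theta$. By Lemma 3, the vector $m$ of the link then has conditional law $\nu$.

For the link from $g$ to $\tau_i\cdot g$, store $a$ at $g$ and $b$ at $\tau_i\cdot g$. Let $X_g$ consist of $\omega_g$ and the ten bits stored at $g$. The channel transmits $\omega_g$ exactly and sends the ten bits through independent binary symmetric channels. This is a stationary model.

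Given the label $\lambda$ of a line, its outgoing links of type $i$ carry independent cells with input $\lambda_i$. By the law of large numbers, every label is almost surely a function of $X$, and also a function of $E$. The ten bits at a site belong to different cells, so they are independent under the posterior. Hence $M$ is a function of $\omega$ and the vectors $m$.

Let $\lambda^0$ be the label of the line through $1$. Given $\omega$, explore its tree outward, adding one link and one new line at each step. Each new vector $m$ has law $\nu$ conditionally on everything explored before. Other $G$-orbits are independent of this one. Thus $\lambda^0$ is independent of $M$. Since it is a nonconstant function of $X$ that is determined by $E$, the evidence $M$ is not sufficient. ∎

### 4.4 Comparisons with previous research

The finite theorem of [Matsushima 2005] rests on the uniqueness of an information projection with finitely many constraints [Csiszár 1975]. Theorems 2 and 3 extend its sufficiency conclusion and show how far that conclusion extends. They do not assert that iterative scaling on growing finite parts converges to the posterior.

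In statistical mechanics, the related problem is to recover a field from its one-point densities [Chayes *et al.* 1984]. For translation-invariant interactions, uniqueness is tied to strict convexity of the pressure [Griffiths and Ruelle 1971]. In Theorem 3 the field is the random log-likelihood of the observations, the prior need not be a Gibbs measure, and the posterior itself is recovered for almost every realization.

Failures of the exchange in Remark 1 are known in filtering theory [van Handel 2012], and conditioning a random field on observations can create a phase transition [Rebeschini and van Handel 2015]. Those results concern the ergodic properties of the posterior given the observations. The question here is what remains when the observations are replaced by posterior marginals.

Two methods are borrowed. Passing from free groups to all non-amenable groups through a measurable free subgroup is a standard use of the Gaboriau–Lyons theorem. Lemma 5 below first bounds a relative entropy by a boundary term, and then uses its vanishing increments to remove that term. This follows the pattern of the argument of [Holley and Stroock 1977] for stochastic Ising models.

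## 5 Conclusion

Posterior marginals and likelihoods lead to the same posterior when the evidence is finite, but the marginals can lose information when it is infinite. On junction trees with bounded separators, loss is possible exactly when there are uncountably many ends. For stationary models, it is possible exactly on non-amenable groups.

The junction tree counterexamples copy control bits without error. We have not determined whether loss can occur on a bounded-degree tree whose transition probabilities are bounded away from zero.

## Appendix: Proof of Theorem 2

Assume (a) and (b), and fix a model on the frame. For each $j\in I_C$, attach a new leaf with clique $\{j\}$ to one node whose clique contains $j$. Place $E_j$ at this leaf. Since cliques are finite, every node still has finite degree.

For a node $v$, let $Y_v$ be the separator between $v$ and its parent. At the root, let $Y_v$ be constant. Let $E^v$ be the evidence placed in the subtree of $v$. The Markov property and Assumption 1 imply:

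$(\ast)$ *Given $Y_v$, the variables and evidence in the subtree of $v$ are independent of those in the rest of the tree.*

Define
$$\phi_v=\Phi(Y_v;E^v).$$
By (5), $\phi_v=0$ at every new leaf. We will show that $\phi_v\le0$ at every node.

For a finite connected set $B$ of original nodes, let $X_B$ be the vector of variables in its cliques. Let $\partial B$ be the set of nodes outside $B$ whose parent is in $B$.

**Lemma 4** *If $v$ is the top node of $B$, then*
$$\phi_v\le\Phi(X_B;E^v)=\sum_{c\in\partial B}\phi_c.\tag{7}$$

**Proof:** We have $E^v=(E^c)_{c\in\partial B}$. By $(\ast)$, these families are independent given $X_B$, and the conditional law of $E^c$ depends only on $Y_c$. The equality is therefore Lemma 1. Also by $(\ast)$, $H(X_B\mid Y_v,E^v)=H(X_B\mid Y_v,E)$. The inequality is therefore Lemma 2. ∎

So a positive value of $\phi$ must be inherited from a child. The next lemma shows that it cannot be inherited along a single ray alone.

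**Lemma 5** *Let $v_0,v_1,\dots$ be a ray. Suppose that, for every $n$, each child $c\ne v_{n+1}$ of $v_n$ has $\phi_c\le0$. Then $\phi_{v_0}\le0$.*

**Proof:** Abbreviate $Y_{v_n}$ to $Y_n$. For $n\ge1$, let
$$U_n=X_{\{v_0,\dots,v_{n-1}\}},\qquad F_n=E^{v_0}\setminus E^{v_n},\qquad \Delta_n=\Delta(U_n;F_n).$$
Both $Y_0$ and $Y_n$ are functions of $U_n$. By (b), there are an integer $d$ and an infinite set $S$ such that $Y_n$ takes at most $d$ values for all $n\in S$.

*1) The sequence $\Delta_n$ has a finite limit.*

The family $F_n$ consists of the families $E^c$ for the children $c$ of $v_0,\dots,v_{n-1}$ that are off the ray. Lemma 1 and the hypothesis give $\Phi(U_n;F_n)\le0$. Applying $(\ast)$ at $v_0$ and at $v_n$ gives
$$H(U_n\mid Y_0,Y_n,F_n)=H(U_n\mid Y_0,Y_n,E)\le H(U_n\mid E).$$
Hence, by (4),
$$\Delta_n\le H(U_n\mid F_n)-H(U_n\mid E)\le H(Y_0,Y_n).$$
The right side is bounded for $n\in S$. Moreover $\Delta_n$ is nondecreasing, by data processing. So $\Delta_n\uparrow\Delta_\infty<\infty$.

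*2) We have $\Delta(Y_n;E^{v_n})\to0$.*

For $k>n$, write $F_k=(F_n,R)$, where $R=E^{v_n}\setminus E^{v_k}$. By $(\ast)$, the law of $R$ given $(U_n,F_n)$ is a kernel $L(\cdot\mid Y_n)$. Data processing, the chain rule and convexity give, in turn,
$$
\begin{aligned}
\Delta_k&\ge\Delta(U_n;F_n,R)\\
&=\Delta_n+\mathbb E\,D\big(\mathrm{Law}(R\mid U'_n,F_n)\,\|\,L(\cdot\mid Y'_n)\big)\\
&\ge\Delta_n+\mathbb E\,D\big(\mathrm{Law}(R\mid Y'_n)\,\|\,L(\cdot\mid Y'_n)\big)\\
&=\Delta_n+\Delta(Y_n;R).
\end{aligned}
$$
The last equality uses $Y'_n\sim Y_n$. As $k\to\infty$, the family $R$ increases to $E^{v_n}$. K-L information is continuous along increasing $\sigma$-fields, so
$$\Delta(Y_n;E^{v_n})\le\Delta_\infty-\Delta_n\longrightarrow0.\tag{8}$$

*3) We have $\phi_{v_n}\to0$ along $S$.*

By (8) and Pinsker's inequality,
$$\mathbb E\,\big\|P(Y'_n\in\cdot\mid E^{v_n})-P(Y_n\in\cdot\mid E^{v_n})\big\|_1\longrightarrow0.$$
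Entropy is bounded and uniformly continuous on the distributions on $d$ points. Hence
$$H(Y'_n\mid E^{v_n})-H(Y_n\mid E^{v_n})\longrightarrow0\qquad(n\in S).$$
Together with (3) and (8), this proves the assertion.

Finally, (7) with $B=\{v_0,\dots,v_{n-1}\}$ and the hypothesis give $\phi_{v_0}\le\phi_{v_n}$ for every $n$. Letting $n\to\infty$ in $S$ proves the lemma. ∎

We can now finish the proof. Call a node positive if $\phi_v>0$, allowing the value $+\infty$. No new leaf is positive. By (7) with $B=\{v\}$, every positive node has a positive child.

Starting from any positive node, follow positive children. We must reach a node with at least two positive children, since otherwise we would trace a ray contradicting Lemma 5. Repeating the argument from each of two such children produces a subdivision of the infinite binary tree. Then $T$ has uncountably many ends, contrary to (a). Hence no node is positive.

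Let $B$ be a finite connected set of original nodes containing the root. By (4) and (7),
$$0\le\Delta(X_B;E)\le\Phi(X_B;E)=\sum_{c\in\partial B}\phi_c\le0.$$
Thus $(X'_B,E)\sim(X_B,E)$. The sets $B$ exhaust $T$, so $(X',E)\sim(X,E)$, and Type 1 evidence is sufficient. ∎
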